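# Nearly tight bounds for the multi-level bottleneck assignment problem in terms of the number of duties

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the multi-level bottleneck assignment problem (MBA), a node-weighted graph with $m$ levels of $n$ nodes must be partitioned into $n$ paths so that the heaviest path is as light as possible. We allow arbitrary arcs between consecutive levels. We give a randomized polynomial-time algorithm with expected approximation ratio $O(n^{1/3}\log^{2/3}(nm))$. We also show that, unless $NP\subseteq BPP$, the ratio $n^{1/3-\epsilon}$ cannot be achieved for any fixed $\epsilon>0$. For the online problem with an unrestricted number of levels, the best competitive ratio is $n$ for deterministic algorithms, and $\Theta(\sqrt{n\log n})$ for randomized algorithms against an oblivious adversary.

*Keywords:* Bottleneck problem; Multidimensional assignment; Approximation; Inapproximability; Online algorithm

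## 1. Introduction

An instance of the multi-level bottleneck assignment problem (MBA) consists of disjoint *levels* $V_1,\dots,V_m$ of $n$ nodes each, a weight $w(v)\in\mathbb N$ for every node of $V=\bigcup_i V_i$, and a set of arcs, each leading from some level to the next. A *duty* is a path from $V_1$ to $V_m$, and its cost is the total weight of its nodes. A *solution* is a partition of $V$ into $n$ duties or, equivalently, a choice of one perfect matching between every two consecutive levels. Its cost is the largest cost of its duties, and $OPT$ denotes the minimum cost of a solution. We write $N=nm$. We assume that a solution exists, which can be checked by bipartite matching.

Carraresi and Gallo [5] introduced the problem as a model for rostering bus drivers; see also Burkard et al. [4]. Levels are days, nodes are shifts, and an arc says that one shift may follow another. Thus $n$ is the number of drivers and $m$ is the planning horizon. We ask how evenly an efficient algorithm can spread the work over $n$ drivers when the horizon is long.

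*Related work*

When all possible arcs are present, Hsu [12] and Coffman and Yannakakis [6] obtained constant ratios, and a PTAS follows from the work of Das and Wiese [7].

The approximability of MBA with arbitrary arcs was first studied by Dokka, Kouvela and Spieksma [9]. They proved that 2 is the best ratio for $m=3$ unless $P=NP$. They also formulated the online problem and showed that their sequential bottleneck heuristic has unbounded ratio for it. Dokka and Goerigk [8] proved that a ratio below $\lfloor m/3\rfloor+1$ is NP-hard to achieve for fixed $m\ge 3$. In their instances $n$ is exponential in $m$. From this construction, Bhaskar et al. [2] derived a lower bound of $\log^{1-\epsilon}n$ for the more general min-max disjoint paths problem with $n$ paths, assuming that NP has no quasi-polynomial algorithms.

On the positive side, every solution costs at most $w(V)\le n\cdot OPT$, and matching the levels optimally in pairs gives ratio $\lceil m/2\rceil$. We know of no published guarantee for long horizons that is sublinear in $n$.

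Our offline algorithm borrows from two other areas. The vector $p(F)$ of Section 2 is a Gaussian version of the Steiner point used in convex body chasing by Bubeck et al. [3] and, for functions, by Sellke [14]. In particular, inequality (4) is modelled on Lemma 3.2 of [3]. There it follows from nestedness. The functions that we can evaluate efficiently need not be ordered, so our algorithm has to enforce the inequality. Building a policy backwards in time against a fixed distribution of states is an idea of Bagnell et al. [1].

*Our results*

- MBA has a randomized polynomial-time algorithm with expected ratio $O(n^{1/3}\log^{2/3}N)$ (Section 2).
- For any fixed $\epsilon>0$, a randomized polynomial-time algorithm with expected ratio $n^{1/3-\epsilon}$ implies $NP\subseteq BPP$. This holds even for weights in $\{0,1\}$, in- and out-degrees at most 2, and $m\le n^{2/3}$ (Section 3).
- For online MBA with unrestricted $m$, the optimal competitive ratio is $n$ for deterministic algorithms. It is $\Theta(\sqrt{n\log n})$ for randomized algorithms against an oblivious adversary (Section 4).

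Table 1 gives an overview. The offline ratio is $n^{1/3+o(1)}$ whenever $\log m=n^{o(1)}$, and the exponent $1/3$ is best possible unless $NP\subseteq BPP$. We make no attempt to optimize the running time, which is a polynomial of high degree.

| Setting | Upper bound | Lower bound |
|---|---|---|
| Offline, randomized polynomial time | $O(n^{1/3}\log^{2/3}N)$ | $n^{1/3-\epsilon}$, unless $NP\subseteq BPP$ |
| Online, randomized | $O(\sqrt{n\log n})$ | $\Omega(\sqrt{n\log n})$ |
| Online, deterministic | $n$ | $n$ |

**Table 1.** Ratios for MBA with arbitrary arcs, when $m$ is not fixed.

## 2. An $O(n^{1/3}\log^{2/3}N)$-approximation algorithm for MBA

We call the algorithm PR (Perturb, then Route). We may assume that $m\ge3$, that $n\ge2$, and that the largest weight $W$ is positive. We may also assume that $n\ge\ln N$, since otherwise every solution has the required ratio.

PR tries the guesses $T=W,2W,4W,\dots,2^{\lceil\log_2m\rceil}W$, skipping those with $w(V)>nT$. For each guess it calls a procedure *Core*-PR, and it returns the best solution found. One of these guesses satisfies $OPT\le T\le 2\,OPT$.

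Before each call, we divide all weights by $T$. We then replace every node by a path of $N^3$ nodes that share its weight equally. This subdivision preserves solutions and their costs. The new instance has $M=mN^3$ levels, which we again call $V_i$, and $N$ keeps its original value. Every weight is now at most $\delta=N^{-3}$, and the total weight is at most $n$. We write $w_i$ for the vector of weights on $V_i$.

The idea is to give each driver an independent Gaussian initial load with standard deviation $\sigma$, and to build a rule that routes the drivers in response to their loads. To first order, level $i$ raises the expected cost of the rule by $\langle w_i,p_i\rangle$, where $p_i$ is a sensitivity vector. For a parameter $b$, the coordinates of the $p_i$ below $1/b$ contribute at most $n/b$ in total. The remaining $O(b)$ coordinates can contribute much only if they keep moving from one duty of an optimal solution to another. The algorithm turns such movement into a decrease of the expected cost, and this decrease is large enough when $\sigma$ is about $\sqrt b$. Balancing $n/b$ against $\sqrt b$ gives the cube root.

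The parameters are
$$b=\Big(\frac n{\ln N}\Big)^{2/3},\quad \kappa=\frac1{14\sqrt{2b}},\quad \Lambda=4\sqrt{\ln N},\quad \sigma=\frac\Lambda\kappa,\quad \zeta=N^{-6},\quad \gamma=\frac{\zeta}{4\kappa}.$$
Since $1\le b\le n$ and $N\ge6$, we have $\sigma\ge1$ and $\zeta\le\gamma\le\delta/4$. We write $\|\cdot\|$ for the Euclidean norm and $z_+$ for $\max\{z,0\}$.

### 2.1. Rules and how to improve them

A *rule* for level $i$ is a randomized procedure that receives a vector $x\in\mathbb R^{V_i}$ of loads and returns a partition of $V_i\cup\dots\cup V_M$ into $n$ paths from $V_i$ to $V_M$. Let $\ell_v$ be the weight of the returned path starting at $v$, not counting $v$ itself. The *value* of a rule $A$ is the function
$$F_A(x)=\mathbb E\max_{v\in V_i}(x_v+\ell_v),$$
where the expectation is over the random choices of $A$. Clearly
$$\max_vx_v\le F_A(x)\le\max_vx_v+n.\tag{1}$$

Let $X$ be a vector of $n$ independent normal variables with mean 0 and variance $\sigma^2$. For a function $F$, define
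$$\mu(F)=\mathbb E\,F(X),\qquad p(F)=\sigma^{-2}\,\mathbb E\,[X\,F(X)].$$
Both are linear in $F$. We build rules by three operations.

*Shift.* For a vector $a$, the rule $A[a]$ runs $A$ on $x+a$. It satisfies
$$F_{A[a]}(x)\le F_A(x+a)-\min_va_v.\tag{2}$$

*Extension.* Let $A$ be a rule for level $i+1$ and let $\tau:V_i\to V_{i+1}$ be a perfect matching. Define $\tau x$ by $(\tau x)_{\tau(u)}=x_u$. The rule $A^\tau$ for level $i$ uses the arcs of $\tau$ and then runs $A$ on $\tau x+w_{i+1}$. With $H=F_A(\cdot+w_{i+1})$, we have $F_{A^\tau}(x)=H(\tau x)$. The distribution of $X$ is invariant under permutations, so
$$\mu(F_{A^\tau})=\mu(H),\qquad p(F_{A^\tau})=p(H)\circ\tau.\tag{3}$$

*Mixture.* Let $B$ and $C$ be rules for the same level, and let $e$ be a unit vector. Put
$$h_0(x)=\frac12-\frac{\langle e,x\rangle}{2\Lambda\sigma},$$
and let $h(x)$ be the point of $[0,1]$ nearest to $h_0(x)$. The mixture runs $B$ with probability $h(x)$ and runs $C$ otherwise. Its value is $F_C+h\,(F_B-F_C)$.

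The algorithm learns $\mu$ and $p$ by sampling. An estimate $(\hat\mu(F),\hat p(F))$ is *accurate* if
$$\|\hat p(F)-p(F)\|+\kappa\,|\hat\mu(F)-\mu(F)|\le\zeta/2.$$
Until the proof of Theorem 4, we assume that all estimates are accurate.

Call $H$ a *majorant* of a rule $B$ if $F_B(x)\le H(x)\le\max_vx_v+n+1$ for all $x$. For example, $F_B$ is a majorant of $B$. By (1) and (2), $F_C(\cdot+w_i)$ is a majorant of $C[w_i]$. We say that $H$ *passes against* a rule $C$ if
$$\|\hat p(H)-\hat p(F_C)\|\le\kappa\,\big(\hat\mu(H)-\hat\mu(F_C)\big)+2\zeta.$$
Otherwise $H$ *fails against* $C$. In that case $\mathrm{Mix}(C,B)$ denotes the mixture above, where $e$ is the direction of $\hat p(H)-\hat p(F_C)$. If this vector is zero, $e$ is arbitrary.

**Lemma 1.** *Let $H$ be a majorant of $B$. If $H$ passes against $C$, then*
$$\|p(H)-p(F_C)\|\le\kappa\,\big(\mu(H)-\mu(F_C)\big)+3\zeta.\tag{4}$$
*If $H$ fails against $C$, then $C'=\mathrm{Mix}(C,B)$ satisfies $\mu(F_{C'})\le\mu(F_C)-\gamma$.*

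**Proof.** The first statement follows from accuracy. For the second, let $f=H-F_C$, so that $|f|\le n+1\le N$. Accuracy gives $\langle e,p(f)\rangle-\kappa\mu(f)>\zeta$. Hence
$$\mathbb E\,[h_0(X)f(X)]=\frac{\mu(f)}2-\frac{\sigma\langle e,p(f)\rangle}{2\Lambda}=\frac{\kappa\mu(f)-\langle e,p(f)\rangle}{2\kappa}<-2\gamma.$$
The variable $g=\langle e,X\rangle/\sigma$ is standard normal, and therefore
$$\mathbb E\,|h(X)-h_0(X)|=\frac{\mathbb E\,(|g|-\Lambda)_+}{2\Lambda}\le \exp(-\Lambda^2/2)=N^{-8}.$$
Since $F_{C'}\le F_C+hf$, we obtain $\mu(F_{C'})-\mu(F_C)\le-2\gamma+N^{-7}\le-\gamma$. □

The next lemma shows that $p$ measures the sensitivity of a rule to small extra loads.

**Lemma 2.** *For every rule $A$ and every vector $a$ with $\max_v|a_v|\le\delta$,*
$$\big|\mu(F_A(\cdot+a))-\mu(F_A)-\langle a,p(F_A)\rangle\big|\le2n^2\delta^2.$$

**Proof.** The variable $Y=\langle a,X\rangle/\sigma^2$ is normal with mean 0 and variance $u=\|a\|^2/\sigma^2\le n\delta^2/\sigma^2\le 1$. The density of $X+a$ relative to $X$ is $\exp(Y-u/2)$. The expression inside the absolute value therefore equals $\mathbb E\,[F_A(X)R]$, where $R=\exp(Y-u/2)-1-Y$.

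We have $\mathbb E\,(\exp(Y-u/2)-1)^2=\exp(u)-1$ and $\mathbb E\,[Y\exp(Y-u/2)]=u$. Thus $\mathbb E R^2=\exp(u)-1-u\le u^2$. By (1), $(\mathbb E\,F_A(X)^2)^{1/2}\le\sigma\sqrt n+n\le2n\sigma$. The Cauchy–Schwarz inequality gives the bound $2n\sigma u\le2n^2\delta^2$. □

### 2.2. The description of Core-PR

For $i=M,M-1,\dots,1$, the procedure runs the two stages below. They produce a rule $A_i$ for level $i$, and we write $H_i=F_{A_i}(\cdot+w_i)$. Every repetition uses fresh estimates.

**Stage 1 (matching).** If $i=M$, let $C$ be the trivial rule, whose value is $\max_vx_v$, and go to Stage 2. Otherwise set $C:=A_{i+1}^\tau$ for an arbitrary perfect matching $\tau$, and repeat the following steps.

1. Estimate $H_{i+1}$ and $F_C$. By (3), this provides accurate estimates of $F_{A_{i+1}^\tau}$ for all $\tau$ at once.
2. Find a perfect matching $\tau$ that maximizes $\|\hat p(H_{i+1})\circ\tau-\hat p(F_C)\|^2$. This is a linear assignment problem.
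3. If $F_{A_{i+1}^\tau}$ passes against $C$, go to Stage 2. Otherwise set $C:=\mathrm{Mix}(C,A_{i+1}^\tau)$.

**Stage 2 (stabilizing).** Repeat the following steps.

1. Estimate $F_C$ and $H=F_C(\cdot+w_i)$. Let $S=\{v:\hat p(F_C)_v>0\}$.
2. Apply the first of these cases that holds.
   - (a) If $H$ fails against $C$, set $C':=\mathrm{Mix}(C,C[w_i])$.
   - (b) If $\sum_{v\in S}\hat p(F_C)_v>3/2$, set $C':=C[-\delta\mathbf 1_S]$.
   - (c) Otherwise set $A_i:=C$ and end the stage.
3. As long as $F_C$ fails against $C'$, set $C':=\mathrm{Mix}(C',C)$.
4. Set $C:=C'$.

After level 1 has been treated, *Core*-PR draws a fresh vector $X$, runs $A_1$ on $X+w_1$, and returns the resulting duties.

### 2.3. The analysis of PR

Put $p_i=p(F_{A_i})$. Define the *loss* and the *gain* at level $i$ by
$$L_i=\mu(H_i)-\mu(F_{A_i})\quad(i\le M),\qquad G_i=\mu(H_{i+1})-\mu(F_{A_i})\quad(i<M).$$
By an *improvement* we mean a call of Mix or an application of case (b).

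**Lemma 3.** *Core-PR makes at most $N^7$ improvements per level. Moreover, for every $i$:*

(i) $\sum_v(p_i(v))_+\le2$ *and* $\kappa L_i\ge-3\zeta$;

(ii) *if $i<M$, every perfect matching $\tau:V_i\to V_{i+1}$ satisfies*
$$\|p_{i+1}\circ\tau-p_i\|\le\kappa\,(L_{i+1}+13G_i)+6\zeta.$$

**Proof.** By Lemma 1, each call of Mix lowers $\mu$ by at least $\gamma$. In case (b), accuracy gives $\sum_{v\in S}p(F_C)_v\ge3/2-\sqrt n\,\zeta\ge1.4$. Inequality (2) and Lemma 2 then show that
$$\mu(F_{C'})-\mu(F_C)\le-1.4\,\delta+2n^2\delta^2+\delta\le-\delta/4\le-\gamma.$$
So every improvement lowers $\mu$ by at least $\gamma$. By (1), all these values of $\mu$ lie in an interval of length $n$. Hence there are at most $n/\gamma\le N^7$ improvements per level.

When Stage 2 ends, case (b) does not apply, so $\sum_v(p_i(v))_+\le3/2+\sqrt n\,\zeta\le2$. Case (a) does not apply either, so (4) gives
$$\|p(H_i)-p_i\|\le\kappa L_i+3\zeta.\tag{5}$$
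This proves (i).

For (ii), let $B$ be the rule with which Stage 1 ends at level $i$. Write $G_i=G'+G''$, where $G'=\mu(H_{i+1})-\mu(F_B)$ and $G''=\mu(F_B)-\mu(F_{A_i})$. Stage 1 starts from a rule with $\mu$ equal to $\mu(H_{i+1})$, so both parts are nonnegative.

At the end of Stage 1, the maximizing matching passes the test. The right-hand side of the test does not depend on the matching, so every perfect matching $\tau$ passes. By (3) and (4),
$$\|p(H_{i+1})\circ\tau-p(F_B)\|\le\kappa G'+3\zeta.\tag{6}$$

Now consider one complete repetition of Stage 2, and let $g=\mu(F_C)-\mu(F_{C'})$ just before its step 4. Then $g\ge\gamma$, so $3\zeta=12\kappa\gamma\le12\kappa g$. Since $F_C$ passes against $C'$, we get
$$\|p(F_C)-p(F_{C'})\|\le\kappa g+3\zeta\le13\kappa g.$$
Summing over the repetitions gives
$$\|p(F_B)-p_i\|\le13\kappa G''.\tag{7}$$
Statement (ii) follows from (5) for level $i+1$, together with (6) and (7). □

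**Theorem 4.** *PR is a randomized polynomial-time algorithm for MBA. It always returns a solution, and the expected cost of this solution is $O(n^{1/3}\log^{2/3}N)\cdot OPT$.*

**Proof.** We begin with the running time. If some level takes more than $N^7$ improvements, we stop the call and return an arbitrary solution. By Lemma 3, this happens only after an inaccurate estimate. Thus only polynomially many rules are built and polynomially many estimates are needed. A run of a nontrivial rule calls exactly one earlier rule, so each run takes polynomial time.

Every function that we estimate has the form $F=F_A(\cdot+a)$ with $a=0$ or $a=w_i$. Draw $X$, run $A$ on $X+a$, and let $Y=\max_v(X_v+a_v+\ell_v)$. Then $Y$ and $XY/\sigma^2$ are unbiased estimators of $\mu(F)$ and $p(F)$. Their variances are polynomial in $N$, because $|Y|\le\|X\|+n+1$. By Chebyshev's inequality and a union bound, polynomially many samples make all estimates accurate with probability at least $1-1/N$. Every solution costs at most $n\cdot OPT$, so the remaining event adds at most $OPT$ to the expected cost.

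It suffices to compute with polynomially many bits. Indeed, the mixing probabilities are Lipschitz functions of the loads, so rounding changes the distribution of a run by an exponentially small amount.

We turn to the ratio. Consider the guess with $OPT\le T\le2\,OPT$, and suppose that all estimates are accurate. After scaling, the optimal cost lies in $[1/2,1]$. Let $L=\sum_{i\le M}L_i$ and $G=\sum_{i<M}G_i$, and put $z_i(v)=(p_i(v)-1/b)_+$. By Lemma 3(i), $z_i$ has at most $2b$ nonzero coordinates, and they sum to at most 2. Since $2n^2\delta^2M\le1$ and the total weight is at most $n$, Lemma 2 gives
$$L\le1+\sum_i\langle w_i,p_i\rangle\le1+\frac nb+\sum_i\langle w_i,z_i\rangle.\tag{8}$$

Let $\tau_1,\dots,\tau_{M-1}$ be the matchings of an optimal solution. Each of its duties $(v_1,\dots,v_M)$ has weight at most 1, so
$$\sum_iw(v_i)z_i(v_i)\le\max_iz_i(v_i)\le z_1(v_1)+\sum_{i<M}\big(z_{i+1}(v_{i+1})-z_i(v_i)\big)_+.$$
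We sum this over the $n$ duties. For fixed $i$, at most $2b$ duties contribute to the last sum, and each contributes at most $|p_{i+1}(v_{i+1})-p_i(v_i)|$. The Cauchy–Schwarz inequality and Lemma 3 yield
$$\sum_i\langle w_i,z_i\rangle\le2+\sqrt{2b}\sum_{i<M}\|p_{i+1}\circ\tau_i-p_i\|\le2+\sqrt{2b}\,\big(\kappa(L+13G)+6\zeta M\big).$$
In the last step we used $-\kappa L_1\le3\zeta$. Now $\sqrt{2b}\,\kappa=1/14$ and $6\sqrt{2b}\,\zeta M\le1$. Substituting in (8) gives $L\le n/b+4+(L+13G)/14$, that is,
$$L-G\le\frac{14}{13}\Big(\frac nb+4\Big).$$

Losses and gains telescope to $\mu(H_1)=\mu(F_{A_M})+L-G$. Furthermore, $\mu(F_{A_M})\le\mathbb E\max_vX_v\le\sigma\sqrt{2\ln n}$. The returned solution has cost
$$\max_{v\in V_1}\big(w(v)+\ell_v\big)\le\max_v\big(X_v+w(v)+\ell_v\big)+\max_v(-X_v).$$
The first term on the right has expectation $\mu(H_1)$. The expected cost is therefore at most
$$2\sigma\sqrt{2\ln n}+\frac{14}{13}\Big(\frac nb+4\Big)=O\Big(\sqrt b\,\ln N+\frac nb\Big)=O(n^{1/3}\log^{2/3}N).\qquad\square$$

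## 3. An inapproximability result

We construct instances in which the duties travel around a ring and collect weight inside a short window. For a YES-instance, every duty can keep its direction, so it crosses the window quickly. For a NO-instance, the duties are forced to behave like random walks, and some of them remain in the window for a long time.

We reduce from Positive 1-in-3 SAT, which is NP-complete [10, problem LO4].

**Instance:** A set of $s$ clauses, each consisting of three unnegated variables. Every variable occurs in some clause.

**Question:** Is there a truth assignment under which every clause has exactly one true variable?

Fix an integer $k\ge\max\{s,3\}$, and put
$$t=k^2,\qquad d=56sk,\qquad R=3t+4d+1.$$

*Nodes.* For every clause $C$ and $h\in\{1,2,3\}$, there are two *wires* $a_{C,h}$ and $\bar a_{C,h}$. Each wire has two signs.

- The *entry sign* is $-1$ for the wires $a_{C,h}$ and $+1$ for the wires $\bar a_{C,h}$.
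- The *exit sign* is $+1$ for $a_{C,1},\bar a_{C,2},\bar a_{C,3}$ and $-1$ for $\bar a_{C,1},a_{C,2},a_{C,3}$.

Every level consists of the pairs $(\omega,j)$, where $\omega$ is a wire and $j\in\mathbb Z_{kR}$. The node $(\omega,j)$ has the signs of $\omega$ and lies in *cell* $\lfloor j/k\rfloor\in\mathbb Z_R$. Thus $n=6skR$. A cell has $3sk$ nodes of each entry sign and $3sk$ nodes of each exit sign.

*Rotors.* A *rotor* is a list $(\omega_1,\dots,\omega_q)$ of $q\ge2$ distinct wires. Its *turn* maps $(\omega_l,j)$ to $(\omega_{l+1},j)$ for $l<q$, and maps $(\omega_q,j)$ to $(\omega_1,j+1)$.

A family of disjoint rotors defines an arc set between two levels. Every node is joined to its own copy and, if its wire belongs to a rotor, to its image under the turn. The arcs of one rotor form a single even cycle. A perfect matching is therefore a decision, for each rotor, whether or not to turn it. Dokka and Goerigk [8] similarly use nodes of degree two to make many copies of a gadget act alike.

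*Arcs.* There are $t$ *rounds*, each consisting of the following four arc sets in order. Thus $m=4t+1$.

1. For each cell $c$ and each sign $\xi$, a uniformly random bijection joins the nodes of cell $c$ with exit sign $\xi$ to the nodes of cell $c+2\xi$ with entry sign $\xi$. These bijections are independent over all cells, signs and rounds. Together they form a single perfect matching, the *transfer*.
2. Each variable has one rotor. It lists $a_{C,h},\bar a_{C,h}$ for each of the occurrences $(C,h)$ of the variable in turn.
3. Each clause $C$ has the rotors $(a_{C,1},a_{C,2})$ and $(\bar a_{C,1},\bar a_{C,2})$.
4. Each clause $C$ has the rotors $(a_{C,1},a_{C,3})$ and $(\bar a_{C,1},\bar a_{C,3})$.

A round has at most $7s$ rotors, so the instance has at most $2^{7st}$ solutions.

*Weights.* The cells $-2d,\dots,2d$ form the *window*. In the last level of each round, the nodes in the window have weight 1. All other weights are 0.

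Once the rotors of a round are set, arc sets 2–4 together map $(\omega,j)$ to $(\beta(\omega),j+\lambda(\omega))$. Here $\beta$ is a permutation of the wires and $0\le\lambda(\omega)\le3$. Call $\omega$ *reversing* if its entry sign differs from the exit sign of $\beta(\omega)$. Each sign occurs $3s$ times at entry and $3s$ times at exit. Hence the two entry signs have the same number of reversing wires, which we denote by $f$.

**Lemma 5.** *For a YES-instance, some setting of the rotors of a round has $f=0$. For a NO-instance, every setting has $1\le f\le3s-1$.*

**Proof.** Mark every wire with its entry sign, and let the marks travel through the rotors. Call a variable true if its rotor is turned. After arc set 2, the mark on $a_{C,h}$ is $+1$ exactly when the corresponding variable is true, and $\bar a_{C,h}$ carries the opposite mark. Arc sets 3 and 4 only permute the marks among the three wires $a_{C,h}$ of a clause, and among its three wires $\bar a_{C,h}$. In each triple, they can bring any chosen mark to the first wire.

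If every clause has exactly one true variable, we bring its marks to $a_{C,1}$ and $\bar a_{C,1}$, which gives $f=0$. Conversely, if $f=0$, then every clause has exactly one true variable. If $f=3s$, then every clause has exactly one false variable, and the complementary assignment shows that we have a YES-instance. □

**Lemma 6.** *For a YES-instance, the MBA instance always has $OPT\le4d+1$. For a NO-instance, it has $OPT\ge t/2$ with probability at least $1-2^{-160st}$.*

**Proof.** For a given duty, let $\xi_r$ be the exit sign of its node at the start of round $r$. In round $r$, the transfer moves the duty by $2\xi_r$ cells. The rotors then move it by a further 0 or 1 cells, since $k\ge3$. Moreover, $\xi_{r+1}\ne\xi_r$ exactly when the transfer puts the duty on a reversing wire.

For a YES-instance, use a setting with $f=0$ in every round. Each duty then moves in a fixed direction, by between one and three cells per round. Since $3t<R$, it ends the $t$ rounds in distinct cells. Its cost is thus at most $4d+1$.

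For a NO-instance, fix the settings of all rotors in all rounds before drawing the transfers. Let $f_r$ be the value of $f$ in round $r$.

*One duty.* Follow the duty that starts at a fixed node. Given the earlier rounds, the transfer of round $r$ places it uniformly among the nodes of one cell with entry sign $\xi_r$. It therefore reverses with probability $f_r/(3s)$, and the rotors move it to the next cell with probability at most $3/k$.

The conditional expectation of $\xi_{r+1}$ is $(1-2f_r/(3s))\,\xi_r$. By Lemma 5, this factor has absolute value at most $\rho=1-2/(3s)$. Hence $|\mathbb E\,\xi_r\xi_{r'}|\le\rho^{|r-r'|}$, and for every $q\le t$,
$$\mathbb E\Big(\sum_{r\le q}\xi_r\Big)^2\le t\,\frac{1+\rho}{1-\rho}\le3st.$$
The expected absolute displacement after $q$ rounds is therefore at most $2\sqrt{3st}+3t/k\le7sk=d/8$.

Let $U$ be the set of nodes of $V_1$ in the cells $-d,\dots,d$, so that $|U|\ge672st$. By Markov's inequality, a duty starting in $U$ ends round $q$ outside the window with probability at most $1/8$.

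*Many duties.* Let $Y_u$ be the node that the duty starting at $u$ visits in a given level, and let $z$ be a nonnegative function on that level. We claim that
$$\mathbb E\prod_{u\in U}z(Y_u)\le\prod_{u\in U}\mathbb E\,z(Y_u).\tag{9}$$
This is a version of Liggett's inequality for symmetric exclusion [13, Chapter VIII]. We prove it by induction on the level, the first level being trivial.

Condition on all earlier arc sets, and let $Y'_u$ be the node preceding $Y_u$. For a node $v$ of the preceding level, let $\bar z(v)$ be the expected value of $z$ at the successor of $v$. If the last arc set consists of rotors, then $z(Y_u)=\bar z(Y'_u)$. If it is a transfer, then $l$ duties that use the same bijection land on a uniformly random $l$-subset of its range. By Maclaurin's inequality, the expected product of $z$ over this subset is at most the $l$-th power of the mean of $z$ over the range. Different bijections are independent.

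In both cases, the conditional expectation of $\prod_uz(Y_u)$ is at most $\prod_u\bar z(Y'_u)$. Since $\mathbb E\,\bar z(Y'_u)=\mathbb E\,z(Y_u)$, the induction hypothesis for $\bar z$ gives (9).

Apply (9) at the end of round $q$, with $z=1$ in the window and $z=2$ outside it. If $B$ of the duties starting in $U$ are outside the window, then $\mathbb E\,2^B\le(9/8)^{|U|}$. Consequently,
$$\Pr\big[B\ge|U|/2\big]\le\Big(\frac9{8\sqrt2}\Big)^{|U|}\le2^{-|U|/4}\le2^{-168st}.$$

*All solutions.* Take a union bound over the $t$ rounds and the at most $2^{7st}$ settings. With probability at least $1-2^{-160st}$, every solution has at least half of the duties from $U$ in the window at the end of every round. The average cost of these duties is then at least $t/2$. □

**Theorem 7.** *Let $\epsilon>0$ be fixed. Unless $NP\subseteq BPP$, no randomized polynomial-time algorithm for MBA has expected approximation ratio $n^{1/3-\epsilon}$. This holds even if all weights are 0 or 1, all in- and out-degrees are at most 2, and $m\le n^{2/3}$.*

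**Proof.** We may assume that $\epsilon<1/3$. Take $k=(23s)^{\lceil1/\epsilon\rceil}$, so that the construction has polynomial size. We have $18k^3\le n\le1368sk^3$ and $m=4k^2+1\le n^{2/3}$. Since $k^{3\epsilon}>10800s^2$,
$$2n^{1/3-\epsilon}(4d+1)\le2\cdot12sk^{1-3\epsilon}\cdot225sk<k^2/2=t/2.$$
For a YES-instance, Markov's inequality shows that an algorithm with the stated ratio returns a solution of cost below $t/2$ with probability at least $1/2$. For a NO-instance, such a solution exists with probability at most $2^{-160}$. Independent repetitions then decide Positive 1-in-3 SAT with bounded error. □

## 4. Online algorithms for MBA

We use the model of [9]. Each level arrives together with its weights and its incoming arcs, and it must be matched to the previous level at once and irrevocably. There is no bound on the number of levels. A randomized algorithm is $\rho$-competitive if its expected cost is at most $\rho\cdot OPT$ on every fixed instance.

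**Theorem 8.** *The optimal deterministic competitive ratio for online MBA is $n$.*

**Proof.** Every solution has ratio at most $n$. For the lower bound, number the nodes of each level $1,\dots,n$, and join each node to its copy in the next level. In $V_1$, node 1 has weight 1 and all others have weight 0. Call the algorithm's duty starting at node 1 the *target*.

For $j=2,\dots,n$, suppose that the target is at a node $u<j$. Reveal a level of weight zero with the two extra arcs $(u,j)$ and $(j,u)$. Then reveal a level without extra arcs, in which the target's node has weight 1 and all others have weight 0. The target ends with cost $n$. An offline solution gives the $j$-th unit of weight to the duty starting at node $j$, so $OPT=1$. □

For randomized algorithms, let $n\ge2$, $K=\lceil\sqrt{n/\ln n}\,\rceil$ and $\eta=1/(8K)$. For a nonnegative vector $y$, let $\mathrm{top}_j(y)$ be the sum of its $j$ largest entries, and put
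$$\Psi(y)=\sum_{j=1}^K\mathrm{top}_j(y).$$
Weighted sums of sorted entries have also been used as potentials for averaging dynamics; see [11].

Suppose first that the weights are scaled so that $OPT\le1$. The algorithm maintains the vector $y$ on the current level in which $y(v)$ is the expectation of $\exp(\eta\cdot\text{load})$ for the partial duty ending in $v$. When a new level arrives, it performs two steps.

1. It finds a distribution on perfect matchings $\tau$ that minimizes $\Psi(\bar y)$, where $\bar y=\mathbb E\,\tau y$. It draws its matching from this distribution, independently of the past.
2. It sets $y(v):=\exp(\eta w(v))\,\bar y(v)$.

On $V_1$ it performs only step 2, with $\bar y$ equal to the all-ones vector. Step 1 amounts to a linear program over the fractional perfect matchings, followed by a Birkhoff–von Neumann decomposition. Notice that $y$ depends only on the input, and not on the matchings drawn.

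**Theorem 9.** *The optimal randomized competitive ratio for online MBA against an oblivious adversary is $\Theta(\sqrt{n\log n})$.*

**Proof.** *Upper bound.* Fix an optimal solution. For a node $v$ of the current level, let $r(v)\in[0,1]$ be the weight on the optimal duty through $v$ that step 2 has not yet processed. Put $Z=\sum_vy(v)$ and $\theta=Z/K$, and define
$$\Phi=KZ+2\Psi(y)+\sum_vr(v)\,(y(v)-\theta)_+.$$
Between the two steps, $\bar y$ takes the place of $y$. We always have $KZ\le\Phi\le4KZ$.

We first show that step 1 does not increase $\Phi$. It leaves $Z$ and $\theta$ unchanged, and $r$ is carried to the new level by the optimal matching $\tau^*$. By convexity, there is a perfect matching $\tau$ such that the last term of $\Phi$ is at least as large at $\tau y$ as at $\bar y$. For $\lambda\ge0$, put
$$S_\lambda=\{u:y(u)>\lambda\},\qquad d_\lambda=|\tau(S_\lambda)\setminus\tau^*(S_\lambda)|.$$
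The last term of $\Phi$ then increases by at most $I=\int_\theta^\infty d_\lambda\,d\lambda$.

Consider the vector $y^\circ=(\tau y+\tau^*y)/2$. For any set $J$ of $j$ nodes,
$$\sum_{v\in J}y^\circ(v)=\int_0^\infty\frac{|J\cap\tau(S_\lambda)|+|J\cap\tau^*(S_\lambda)|}2\,d\lambda,\qquad \mathrm{top}_j(y)=\int_0^\infty\min\{j,|S_\lambda|\}\,d\lambda.$$
The first integrand never exceeds the second, and it is at most $j-d_\lambda/2$ when $|S_\lambda|=j$. For $\lambda>\theta$ we have $|S_\lambda|<K$. Summing over $j=1,\dots,K$ therefore gives $\Psi(y^\circ)\le\Psi(y)-I/2$. The vector $y^\circ$ is a candidate in step 1, so $\Psi(\bar y)\le\Psi(y^\circ)$. Hence $\Phi$ does not increase.

Next consider step 2, and let $w$ be the weight vector of the new level. All entries of $\bar y$ weakly increase, by a total of $\Delta\le2\eta\langle w,\bar y\rangle$. The first two terms of $\Phi$ increase by at most $3K\Delta$. Each $r(v)$ drops by $w(v)$ and the threshold does not decrease, so the last term increases by at most $\Delta-\langle w,(\bar y-\theta)_+\rangle$. Since $4K\Delta\le\langle w,\bar y\rangle$, the total increase is at most
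$$\langle w,\bar y\rangle-\langle w,(\bar y-\theta)_+\rangle\le\theta\sum_vw(v)\le\frac\Phi{K^2}\sum_vw(v).$$
Initially $\Phi\le4Kn$, and the total weight is at most $n$. Thus $Z\le4n\exp(n/K^2)\le4n^2$ at all times. By Jensen's inequality, the expected maximum load is at most $\eta^{-1}\ln Z\le8K\ln(4n^2)$.

When $OPT$ is unknown, we scale the weights by a guess $T$. The first guess is the largest weight in the first level of nonzero weight. Whenever step 2 would make $Z>4n^2$, we double $T$ and start a new phase by repeating step 2 from the all-ones vector. The optimal solution restricts to a solution of the remaining levels, so no doubling occurs once $T\ge OPT$. Hence $T\le2\,OPT$ throughout. The expected maximum load collected during a phase is at most $8KT\ln(4n^2)$. Summing over the phases gives the ratio $32K\ln(4n^2)=O(\sqrt{n\log n})$.

*Lower bound.* By Yao's principle, it suffices to give a random instance on which every deterministic algorithm does badly. Let $n$ be large, and put
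$$R=\lfloor n/2\rfloor,\qquad t=R-1,\qquad d=\big\lceil2\pi\sqrt{t/\ln t}\,\big\rceil.$$
Each level consists of cells $c\in\mathbb Z_R$ of two nodes each. If $n$ is odd, we add a separate path of weight zero.

There are $t$ rounds, each with two arc sets. The first arc set joins both nodes of each cell to both nodes of the same cell. The second is a perfect matching. For each cell $c$, an independent fair coin decides which of its nodes is joined to the first node of cell $c+1$, and the other is joined to the second node of cell $c-1$. At the end of every round, the nodes in cells $1,\dots,d$ have weight 1. All other weights are 0.

Knowing the coins, one can keep every duty moving in a fixed direction, so $OPT\le d$. An online algorithm fixes the first matching of a round before it sees the coins of that round. Whatever it does, the two duties in a cell move in opposite directions according to a fair coin.

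Let $q_r(c)$ be the probability that a simple random walk started at $c$ is outside $\{1,\dots,d\}$ at one of the times $0,\dots,r$. Take any set of duties at a moment when $r$ rounds remain. We claim that the probability that each of them is outside these cells now or later is at most the product of $q_r$ over their current cells.

This is clear for $r=0$. In the induction step, we discard the duties that are already outside. A cell $c$ containing one remaining duty contributes the factor $(q_{r-1}(c-1)+q_{r-1}(c+1))/2=q_r(c)$. A cell containing two contributes $q_{r-1}(c-1)\,q_{r-1}(c+1)\le q_r(c)^2$. The coins are independent, so the claim follows.

Let $\alpha=\pi/(d+1)$. Induction on $r$ gives $1-q_r(c)\ge\sin(\alpha c)\cos^r\alpha$ for $0\le c\le d+1$. Also, $\sum_{c=1}^d\sin(\alpha c)\ge\sum_{c=1}^d\sin^2(\alpha c)=(d+1)/2$, and $\cos^t\alpha\ge\exp(-t\alpha^2)\ge t^{-1/4}$. The probability that all $2d$ duties starting in cells $1,\dots,d$ leave these cells is therefore at most
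$$\prod_{c=1}^dq_t(c)^2\le\exp\big(-(d+1)\,t^{-1/4}\big)\le\frac12.$$
A duty that never leaves has cost $t$. The expected cost is thus at least $t/2$, and the competitive ratio is at least $t/(2d)=\Omega(\sqrt{n\log n})$. □
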